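\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\re}{Re}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title[The price of leaving the Kalman gains]
{The price of leaving the Kalman gains in on-line tracking of a smooth function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the on-line estimator of a function with Lipschitz $k$-th derivative,
Goldentayer and Liptser minimize a cost function over a one-parameter family of
Kalman gains. We find how much of this cost other stable gains can save, and
what must be paid for the saving in maximal risk. For large $k$ the trade-off is
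an explicit curve. It is attained by gains given in closed form, each of which
solves a constrained filtering problem exactly. Unconstrained minimization of
the cost is a convex problem. It saves a factor of order $(1.226\ldots)^k$, but
the maximal risk is then at least $(4-o(1))^k$ times the cost.
\end{abstract}
\maketitle

\section{Introduction.}

A function $f$ on $[0,T]$ is to be tracked, together with its derivatives, from
the observations
$$
X_i=f(t_i)+\sigma\xi_i,\qquad t_i=i/n,
$$
where the $\xi_i$ are i.i.d. with zero mean and unit variance. We assume that
$f^{(k)}$ is Lipschitz with constant $L>0$. Thus $f$ belongs to the
Stone-Ibragimov-Khasminskii class $\Sigma(m,L)$ with
$$
m=k+1 .
$$
Khasminskii and Liptser \cite{KhL} introduced the estimator
\begin{equation}\label{est}
\widehat{f^{(j)}}(t_i)=\widehat{f^{(j)}}(t_{i-1})
+\frac1n\widehat{f^{(j+1)}}(t_{i-1})
+\frac{q_j}{n^{\frac{2m-j}{2m+1}}}\big(X_i-\widehat{f^{(0)}}(t_{i-1})\big),
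\end{equation}
$j=0,\ldots,k$, with $\widehat{f^{(m)}}\equiv0$ and bounded initial values. The
gain $\q=(q_0,\ldots,q_k)^*$ is called stable if all roots of
$u^m+q_0u^k+\dots+q_k$ have negative real parts. They showed that, for a stable
gain with distinct roots, \eqref{est} attains the optimal rates of \cite{IK},
\cite{St} outside a boundary layer.

The constant in front of the rate depends on $\q$. Goldentayer and Liptser
\cite{GL} measure it by a cost function $C(\q)$. This is the limiting normalized
risk, summed over $j$, at a function with $f^{(m)}\equiv\pm L$, and it is used
in place of the maximal risk $R(\q)$ over the class. They regard the direct
minimization of $C$ as difficult for large $k$, and restrict $\q$ to the Kalman
gains $\q(\gamma)$ for the model in which $f^{(m)}$ is a white noise of
intensity $\gamma$. The same restriction is made in \cite{GKL}.

Related work concerns the $\alpha$-$\beta$-$\gamma$ filters of target tracking.
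There, noise variance is balanced against steady-state bias for filters of order
at most four, see \cite{TS}, \cite{SM}, \cite{SS}. Optimal fixed gains of any
order are available for purely stochastic models, see \cite{Cr}. In
nonparametric statistics it is known that the risk at each fixed function may be
much smaller than the maximal risk, see \cite{BLZ}. We know of no result which
describes, for general $k$, what can be achieved for $C(\q)$ and $R(\q)$
together.

In this paper we ask how much of the cost is lost by the restriction to Kalman
gains, and whether the loss can be recovered while the cost remains a fair
substitute for the maximal risk. The answer is a curve. With explicit functions
$\varrho$ and $\lambda$, we prove the following.
\begin{quote}
{\it For each $s\in(0,1]$, the least cost among stable gains with
$R(\q)\le\varrho(s)^{2m}C(\q)$ is $(\lambda(s)+o(1))^{2m}$ as $k\to\infty$. As
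$s$ runs from $0$ to $1$, $\varrho$ increases from $1$ to $2$, and $\lambda$
decreases from $e^{2G/\pi}=1.791\ldots$ to $\varphi=1.618\ldots$}
\end{quote}
Here $G$ is Catalan's constant and $\varphi$ is the golden ratio. The Kalman
family lies at the end $s=0$, and the direct minimizer lies at the end $s=1$. So
the Kalman family is exponentially far from minimizing the cost, and yet its
exponent cannot be improved unless $R/C$ is exponentially large. When only $f$
itself is tracked, we obtain the corresponding curve with exact leading
constants. One family of gains attains both curves.

\section{The filter gain choice}

\subsection{Preliminaries}

As in \cite{GL}, let $a$ be the $m\times m$ matrix with ones just above the
diagonal and zeros elsewhere, $A=(1,0,\ldots,0)$ and
$\mathfrak b=(0,\ldots,0,1)^*$. For a stable gain put $D=a-\q A$,
$$
V=\int_0^\infty e^{Dt}\q\q^*e^{D^*t}dt,\qquad
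g(t)=\big(g_0(t),\ldots,g_k(t)\big)^*=e^{Dt}\mathfrak b .
$$
The cost function of \cite{GL} and the maximal risk are (see Lemma \ref{Lrisk})
\begin{align*}
C(\q)&=\sigma^2\trace V+L^2\Big|\int_0^\infty g(t)dt\Big|^2,\\
R(\q)&=\sigma^2\trace V+L^2\sup_{|u|\le1}\Big|\int_0^\infty g(t)u(t)dt\Big|^2 .
\end{align*}
Replacing $\trace V$ by $V_{00}$ and $g$ by $g_0$, we obtain the cost
$C_0(\q)=\sigma^2V_{00}+L^2/q_k^2$ and the maximal risk $R_0(\q)$ for tracking
$f$ alone. The stationary mean square error for $f$ in the white noise model is
$$
Q_\gamma(\q)=\sigma^2V_{00}+\gamma^2\int_0^\infty g_0^2(t)dt .
$$
It is minimized by $\q(\gamma)$.

The numbers $L$ and $\sigma$ are fixed throughout, and $K$ denotes positive
constants depending only on them.

\subsection{Explicit formulae}

For $\gamma,\delta\ge0$, not both zero, put
$$
\mu_l=\Big(\frac\gamma\sigma\Big)^{1/m}e^{\ii\pi\frac{2l-1-m}{2m}},\qquad
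\kappa_l=\sqrt{\mu_l^2+\delta^2},\quad\re\kappa_l>0,\qquad l=1,\ldots,m .
$$
Using the rule $S^2=1+\delta^2z^2$, define polynomials $F_0,F_1$ by
\begin{equation}\label{F}
\prod_{l=1}^m(S+\kappa_lz)=F_0(z)+SF_1(z).
\end{equation}
The gain $\q(\gamma,\delta)$ is given by
\begin{equation}\label{gain}
1+q_0z+\dots+q_kz^m=F_0(z)+(1+\delta z)F_1(z).
\end{equation}
For $\delta=0$ this is the Butterworth polynomial $\prod(1+\mu_lz)$, so that
$\q(\gamma,0)=\q(\gamma)$ (see \cite{Ka} and Section \ref{sec-kal}). For
$\delta>0$ it solves the filtering problem under a bound on the bias $L/q_k$.

\begin{theorem}\label{T1}
The gain $\q(\gamma,\delta)$ is stable, and its last entry is
$q_k(\gamma,\delta)=\prod_l(\kappa_l+\delta)$. Every stable gain satisfies
\begin{equation}\label{sum}
\sigma^{-2}Q_\gamma(\q)\ge\sum_{l=1}^m\kappa_l+\delta\log\frac{q_k}{q_k(\gamma,\delta)},
\end{equation}
with equality if and only if $\q=\q(\gamma,\delta)$. In particular, the unique
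minimizer of $Q_\gamma(\q)+L^2/q_k^2$ is $\q(\gamma,\delta)$, where $\delta$ is
the unique root of $\delta\,q_k(\gamma,\delta)^2=2L^2/\sigma^2$.
\end{theorem}

The last criterion is the mean square error when $f^{(m)}$ is the sum of the
constant $L$ and the white noise. It combines the two models used in \cite{GL}.

\begin{remark}
For $\gamma=0$ we obtain the minimizer $\q^F$ of $C_0$,
$$
q_{j-1}^F=\binom{\lfloor(m+j)/2\rfloor}{j}\alpha^j,\qquad
\alpha=2\delta=(2L/\sigma)^{\frac2{2m+1}}.
$$
This case is equivalent to the classical problem of standard forms for the
integral of squared error (cf. \cite{GrL}, \cite{Pa}), and we claim no novelty
for it.
\end{remark}

\subsection{The trade-off}

For $0\le s\le1$ let $y_s(\theta)=\max(\sin\theta,s)$, and let
$\langle\cdot\rangle$ be the average over $0<\theta<\pi/2$. Put
$$
\varrho(s)=\exp\langle\log2y_s\rangle,\qquad
\lambda(s)=\exp\Big\langle\arsinh\frac{y_s}{\varrho(s)}\Big\rangle,\qquad
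v(s)=\frac{\langle y_s\rangle}{\varrho(s)} .
$$
These functions are continuous, $\varrho$ is strictly increasing, and
$\lambda,v$ are strictly decreasing (see Section \ref{sec-pot}).
$$
\mbox{\begin{tabular}{|c|c|c|c|}\hline
$s$&$\varrho$&$\lambda$&$v$\\ \hline
$0$&$1$&$e^{2G/\pi}\approx1.79$&$2/\pi\approx0.64$\\
$1/2$&$\approx1.38$&$\approx1.64$&$\approx0.52$\\
$1$&$2$&$\varphi\approx1.62$&$1/2$\\ \hline
\end{tabular}}
$$
The next theorem is our main result.

\begin{theorem}\label{T2}
Let $k\ge0$, $0\le s\le1$, and let $\varrho,\lambda,v$ be taken at $s$.

{\rm(a)} Every stable gain satisfies
$$
C+\varrho^{-2m}R\ge\frac{\lambda^{2m}}{Km},\qquad
C_0+K\varrho^{-2m}R_0\ge\sigma^2vm-K .
$$

{\rm(b)} The gain $\q^s=\q(\sigma\varrho^{-m},s/\varrho)$ satisfies
\begin{gather*}
\frac{\lambda^{2m}}{Km}\le C\le Km\lambda^{2m},\qquad R\le Km^3(\varrho\lambda)^{2m},\\
C_0\le\sigma^2vm+K,\qquad R_0\le Km^2\varrho^{2m}.
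\end{gather*}

{\rm(c)} For $0<s\le1$, with infima over stable gains,
\begin{align*}
\lim_{k\to\infty}\Big(\inf\big\{C(\q):R(\q)\le\varrho^{2m}C(\q)\big\}\Big)^{1/(2m)}&=\lambda,\\
\lim_{k\to\infty}\frac1m\inf\big\{C_0(\q):R_0(\q)\le\varrho^{2m}C_0(\q)\big\}&=\sigma^2v .
\end{align*}
\end{theorem}

At the two ends of the curve we also find the exact asymptotics of the cost.

\begin{theorem}\label{T3}
{\rm(a)} For every $k$, $C$ is a strictly convex function of the logarithms of
the Routh parameters \eqref{routh}. It has exactly one stationary point
$\q^\star$ among stable gains, and this point is its global minimizer.

{\rm(b)} As $k\to\infty$,
$$
C(\q^\star)\sim C(\q^F)\sim
\frac{5^{3/4}\sigma^2}{8\sqrt{\pi m}}\Big(\frac{2L}\sigma\Big)^{2/\sqrt5}\varphi^{2m+1},
\qquad R(\q^\star)\ge(2\varphi-o(1))^{2m}.
$$

{\rm(c)} Let $\gamma^\circ$ minimize $C(\q(\gamma))$ over $\gamma>0$. Then, as
$k\to\infty$,
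$$
\gamma^\circ\to2L,\qquad
C\big(\q(\gamma^\circ)\big)\sim\frac{\sigma L}{2\sqrt m}\,e^{4Gm/\pi}.
$$
\end{theorem}

Thus the restriction to Kalman gains multiplies the cost by a factor of exact
order $(e^{4G/\pi}/\varphi^2)^k=(1.226\ldots)^k$. Part (c) also accounts, for
large $k$, for the nearly linear dependence of $\log\gamma^\circ$ on $\log L$
observed numerically in \cite{GL}.

\subsection{Example}

For $k=1$, formula \eqref{gain} gives
$$
q_0^2=2\delta^2+2\sqrt{\delta^4+\gamma^2/\sigma^2},\qquad
q_1=\tfrac12q_0^2+\delta q_0 .
$$
The ratio $q_1/q_0^2$ runs from $1/2$ for the Kalman gain to $1$ for $\q^F$.
Here $g_0$ is a damped sine, and
$$
\int_0^\infty|g_0|\,dt=\frac1{q_1}\coth\frac{\pi q_0}{2\sqrt{4q_1-q_0^2}} .
$$
So the maximal bias exceeds the value $L/q_1$ used in $C_0$ by about $9\%$ for
the Kalman gain, and by about $39\%$ for $\q^F$.

\section{Error analysis}

\subsection{Normalized errors}

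We first check the statistical meaning of $C$ and $R$. Distinct roots are not
required. Fix $t\in(0,T)$, let $i=\lfloor nt\rfloor$, and set
$$
\mathcal R_n(f)=\sum_{j=0}^kn^{\frac{2(m-j)}{2m+1}}
E\big(\widehat{f^{(j)}}(t_i)-f^{(j)}(t_i)\big)^2 .
$$

\begin{lemma}\label{Lrisk}
Let $\q$ be stable. Let $f$ range over the functions from $\Sigma(m,L)$ with
$|f(0)|,\ldots,|f^{(k)}(0)|$ bounded by a fixed constant. Then
$\sup_f\mathcal R_n(f)\to R(\q)$. If $f^{(m)}$ is continuous and
$|f^{(m)}(t)|=L$, then $\mathcal R_n(f)\to C(\q)$. For the term $j=0$ the limits
are $R_0(\q)$ and $C_0(\q)$.
\end{lemma}

\begin{proof}
Put $\nabla f(x)=n(f(x+1/n)-f(x))$, $Y_l=(\nabla^jf(t_{l+1}))_{j=0}^k$ and
$u_l=\nabla^mf(t_l)$. Then
$$
Y_l=Y_{l-1}+n^{-1}(aY_{l-1}+\mathfrak bu_l),\qquad AY_{l-1}=f(t_l).
$$
The number $u_l$ is an average of $f^{(m)}$ over $[t_l,t_{l+m}]$. The entries of
$Y_i$ differ from $f^{(j)}(t_i)$ by $O(1/n)$ uniformly in $f$, which is
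negligible. Let $\Delta_l$ have the entries
$n^{\frac{m-j}{2m+1}}\big(\widehat{f^{(j)}}(t_l)-\nabla^jf(t_{l+1})\big)$. With
$\varepsilon=n^{-\frac{2m}{2m+1}}$, recursion \eqref{est} becomes
$$
\Delta_l=(I+\varepsilon D)\Delta_{l-1}+\sqrt\varepsilon\,\sigma\q\xi_l-\varepsilon\mathfrak bu_l .
$$
As $\varepsilon\to0$, the matrices $(I+\varepsilon D)^{\lfloor\tau/\varepsilon\rfloor}$
tend to $e^{D\tau}$. A quadratic Lyapunov function for $D$ shows that they decay
exponentially in $\tau$, uniformly for small $\varepsilon$. Since
$\Delta_0=O(\sqrt n)$ and $\varepsilon i\sim tn^{1/(2m+1)}$, the initial value
has no effect in the limit. Hence the covariance of $\Delta_i$ tends to
$\sigma^2V$ and, uniformly in $f$,
$$
E\Delta_i=-\int_0^{\varepsilon i}g(\tau)u_{i-\lfloor\tau/\varepsilon\rfloor}d\tau+o(1).
$$
This gives the limit $C$ and the upper bound $R$. For the lower bound, take
$f^{(m)}(x)=Lu(n\varepsilon(t-x))$ with an arbitrary continuous $u$, $|u|\le1$.
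\end{proof}

From now on $\sigma=1$. The general case follows by replacing $L,\gamma$ with
$L/\sigma,\gamma/\sigma$ and multiplying the risks by $\sigma^2$.

\subsection{Bias and variance in the frequency domain}

Put
$$
r(z)=1+q_0z+\dots+q_kz^m,\qquad\q'=(1,q_0,\ldots,q_{k-1})^*,
$$
and let $r^{[j]}$ be the part of $r$ of degree at most $j$. The gain is stable
if and only if $q_k\ne0$ and all zeros of $r$ lie in $\re z<0$. In that case all
$q_j$ are positive. The vectors $h=(z^{-1}I-D)^{-1}\q$ and
$\widehat g=(z^{-1}I-D)^{-1}\mathfrak b$ have the entries
\begin{equation}\label{tf}
h_j=z^{-j}\,\frac{r-r^{[j]}}r,\qquad\widehat g_j=z^{m-j}\,\frac{r^{[j]}}r .
\end{equation}
In particular, $\int_0^\infty g\,dt=\q'/q_k$. In integrals with respect to $dw$
we always take $z=\ii w$, $w\in\mathbb R$. By Plancherel's theorem,
\begin{equation}\label{pl}
V_{jj}=\frac1{2\pi}\int|h_j|^2\frac{dw}{w^2},\qquad
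\int_0^\infty g_0^2dt=\frac1{2\pi}\int\frac{w^{2m}}{|r|^2}\frac{dw}{w^2}.
\end{equation}

\begin{lemma}\label{Lfreq}
For every stable gain,
\begin{gather}
C\ge\frac{L^2|\q'|^2}{q_k^2},\qquad
C\ge\frac{|\q|^2}{4\pi}\int\frac{dw}{(1+w^2)|r|^2},\qquad
R\ge\frac{L^2|\q'|^2}8\sup_{|w|\ge1}\frac{w^{2m}}{|r(\ii w)|^2},\label{low}\\
\int_0^\infty g_0^2dt\le1+KR_0,\qquad
\int_0^\infty|g_j|dt\le2m\sup_w|\widehat g_j(\ii w)|.\label{up}
\end{gather}
\end{lemma}

\begin{proof}
The first bound is clear. With $h_m=\widehat g_{-1}=0$ we have
$$
h_j/z-h_{j+1}=q_j/r,\qquad\widehat g_j-\widehat g_{j-1}/z=q'_jz^m/r .
$$
Hence $(1+|w|)|h|\ge|w||\q|/|r|$, and $2|\widehat g|\ge|\q'||w|^m/|r|$ for
$|w|\ge1$. Taking a sine and a cosine for $u$ in the definition of $R$, we get
$L^2|\widehat g|^2\le2R$. This proves \eqref{low}.

In the second integral of \eqref{pl} use $L^2|\widehat g_0|^2\le R_0$ for
$|w|\ge1$. For $|w|\le1$ use
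$|\widehat g_0|^2=w^{2m}|1-h_0|^2\le2w^2+2|h_0|^2$. This gives the first bound
in \eqref{up}.

The last bound is known \cite{GCP}, and its proof is short. The operator on
$L_2(0,\infty)$ with kernel $g_j(t+t')$ has rank at most $m$ and norm at most
$\sup|\widehat g_j|$. Put $t'=t$ in its singular value decomposition and apply
the Cauchy-Schwarz inequality.
\end{proof}

We shall also use the following consequence of Poisson's formula. If $H$ is
bounded and harmonic in $\re z>0$, continuous up to the imaginary axis, and
$H(\ii w)=O(w^2)$, then
\begin{equation}\label{poi}
\lim_{x\downarrow0}\frac{H(x)}x=\frac1\pi\int H(\ii w)\frac{dw}{w^2}.
\end{equation}

\section{Minimization over all stable gains}

\subsection{Routh parameters}

For $\alpha_1,\ldots,\alpha_m>0$ define
\begin{equation}\label{routh}
r_{-1}=r_0=1,\qquad r_i(z)=\alpha_izr_{i-1}(z)+r_{i-2}(z).
\end{equation}
Routh's criterion in continued fraction form \cite{Wa} states that
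$(\alpha_i)\mapsto r_m$ is a bijection of $(0,\infty)^m$ onto the set of
polynomials $r$ of stable gains. Its inverse is given by the Euclidean algorithm
for the even and odd parts of $r$, and is smooth. Note that $q_k=\prod\alpha_i$.

A posynomial is a sum of monomials in the $\alpha_i^{\pm1}$ with positive
coefficients. It is a convex function of $(\log\alpha_i)$, which is the basic
fact of geometric programming. We write $[z^j]r$ for a coefficient of $r$, and
$\|r\|$ for the Euclidean norm of its coefficient vector.

\begin{lemma}\label{Lpos}
We have $V_{jj}=\frac12\sum_{i=1}^m\alpha_i\big([z^j]r_{i-1}\big)^2$. In
particular, $V_{00}=\frac12\sum\alpha_i$. The integral $\int_0^\infty g_0^2dt$
is also a posynomial.
\end{lemma}

\begin{proof}
We use the Lyapunov function of Parks \cite{Pa}. Let $r(d/dt)y=0$ and
$y_i=r_{i-1}(d/dt)y$. Then
\begin{equation}\label{lad}
\alpha_i\,dy_i/dt=y_{i+1}-y_{i-1}\quad(1\le i\le m),\qquad y_0=y_1=y,\quad y_{m+1}=0 .
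\end{equation}
So the derivative of $\sum_{i=1}^m\alpha_iy_i^2$ is $-2y^2$, and
$\int_0^\infty y^2dt=\frac12\sum\alpha_iy_i(0)^2$. By \eqref{tf}, $h_j/z$ is the
Laplace transform, in the variable $z$, of the solution with $y^{(j)}(0)=1$ and
$y^{(l)}(0)=0$ for the other $l\le k$. Together with \eqref{pl}, this gives
$V_{jj}$.

Now let $y$ have the transform $1/r$. Then $y_m(0)=1/\alpha_m$, the values
$y_1(0),\ldots,y_{m-1}(0)$ vanish, and $y^{(k)}$ has the transform $z^k/r$. Hence
$$
\int_0^\infty g_0^2dt=\frac12\sum\alpha_i\,y_i^{(k)}(0)^2 .
$$
By \eqref{lad}, $y_i^{(k)}(0)$ is a sum of signed monomials over walks of $k$
steps from $m$ to $i$. The only loop is at the site $1$, and it cannot be used,
because all $k$ steps are needed to reach that site. So all these walks have the
same numbers of steps up and down, and the monomials have a common sign.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(a)]
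By Lemma \ref{Lpos},
\begin{equation}\label{Cpos}
C=\frac12\sum_{i=1}^m\alpha_i\|r_{i-1}\|^2+L^2\frac{|\q'|^2}{q_k^2}
\end{equation}
is a posynomial. It contains the terms
$\frac12\sum\alpha_i+L^2\prod\alpha_i^{-2}$. Their sum is strictly convex in
$(\log\alpha_i)$ and tends to infinity with the norm of this vector. The
assertion follows.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

The construction \eqref{gain} is modelled on the Bernstein-Szeg\H o polynomials
\cite[\S2.6]{Sz}. Let $r$ be the polynomial \eqref{gain}, and put
$$
\tilde r(z)=r(-z),\qquad
\Phi(z)=\prod_l(1-\mu_l^2z^2)=1+\gamma^2(-z^2)^m .
$$

{\it Stability.} The set of the $\kappa_l$ is closed under conjugation and lies
in the right half-plane. So its elementary symmetric functions $e_j$ are
positive, and
$$
F_0=\sum_{j\ \rm even}e_{m-j}z^{m-j}S^j,\qquad
F_1=\sum_{j\ \rm odd}e_{m-j}z^{m-j}S^{j-1}.
$$
Thus $r(0)=1$ and $q_k=\sum e_{m-j}\delta^j=\prod(\kappa_l+\delta)$. Multiplying
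\eqref{F} by the same formula with $-S$, we find
\begin{equation}\label{pell0}
F_0^2-S^2F_1^2=(-1)^m\Phi .
\end{equation}
The polynomial $F_2=F_0+\delta zF_1$ has the parity of $m$, and $F_1$ has the
opposite parity. Hence $r=F_2+F_1$ and $\tilde r=(-1)^m(F_2-F_1)$. The left side
of \eqref{pell0} equals $F_2^2-F_1^2-2\delta zF_1F_2$. Therefore
\begin{equation}\label{pell}
\Phi=r\tilde r-(-1)^m\frac{\delta z}2\,(r^2-\tilde r^2).
\end{equation}
We claim that
\begin{equation}\label{rlow}
2|r(\ii w)|^2\ge\Phi(\ii w)=1+\gamma^2w^{2m},\qquad w\in\mathbb R .
\end{equation}
For $\delta|w|\le1$ this follows from \eqref{pell}. For $\delta|w|\ge1$ we have
$S^2/z^2=\delta^2-w^{-2}\ge0$. So all terms of $F_2/z^m$ are nonnegative, and
$$
|r|^2\ge|F_2|^2\ge e_m^2w^{2m}=(\delta^{2m}+\gamma^2)w^{2m}\ge\Phi .
$$
Thus $r$ has no imaginary zeros. It has degree $m$, depends continuously on
$(\gamma,\delta)$, and has its zeros in $\re z<0$ when $\delta=0$. Hence the gain
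is always stable.

{\it Optimality.} For any stable gain,
$|h_0|^2=2\re(1-1/r)+|r|^{-2}-1$. So \eqref{pl} and \eqref{poi} give
\begin{equation}\label{Q}
Q_\gamma=q_0+\frac1{2\pi}\int\Big(\frac\Phi{|r|^2}-1\Big)\frac{dw}{w^2}.
\end{equation}
Let a dot denote a directional derivative with respect to $\q$ at
$\q(\gamma,\delta)$. Then $\dot r(0)=0$. Applying \eqref{poi} to $\re(\dot r/r)$
and then using \eqref{pell}, we get
$$
\dot Q_\gamma=\frac1\pi\int\Big(1-\frac\Phi{|r|^2}\Big)\re\frac{\dot r}r\,\frac{dw}{w^2}
=\frac{(-1)^m\delta}{2\pi}\int\Big(\frac{\tilde r\dot r}{zr^2}-\frac{\dot r}{z\tilde r}\Big)dw .
$$
Suppose that a rational function is $c/z+O(z^{-2})$ at infinity. Its principal
value integral in $w$ equals $\pi c$ if all its poles lie in $\re z<0$, and
$-\pi c$ if they all lie in $\re z>0$. The two terms above are of these two
types, each with $c=(-1)^m\dot q_k/q_k$. Hence
$\dot Q_\gamma=\delta\dot q_k/q_k$.

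So $\q(\gamma,\delta)$ is a stationary point of $Q_\gamma-\delta\log q_k$. By
Lemma \ref{Lpos} this function is strictly convex in $(\log\alpha_i)$, and the
stationary point is its unique minimizer.

To find the value, insert \eqref{pell} into \eqref{Q} and use the same rule:
$$
Q_\gamma=q_0+\frac{(-1)^m\delta}{4\pi}\int\Big(\frac{r/\tilde r-1}z-\frac{\tilde r/r-1}z\Big)dw
=q_0-\delta\,\frac{1-(-1)^m}2 .
$$
By \eqref{gain}, $q_0=\sum\kappa_l+\delta F_1(0)$, and $F_1(0)=(1-(-1)^m)/2$.
Thus $Q_\gamma=\sum\kappa_l$, and \eqref{sum} is proved.

Finally, $\delta\log q_k+L^2/q_k^2$ is minimal when $\delta q_k^2=2L^2$. The
equation for $\delta$ has a unique root, because
$\partial_\delta\log q_k(\gamma,\delta)=\sum\kappa_l^{-1}>0$. \qed

\section{Cost against maximal risk}

\subsection{A potential}\label{sec-pot}

We first check the properties of $\varrho,\lambda,v$. The values at $s=0$ follow
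from $\langle\log2\sin\theta\rangle=0$ and
$\int_0^{\pi/2}\arsinh(\sin\theta)d\theta=G$. Next,
$(\log\varrho)'=\frac2{\pi s}\arcsin s>0$. For $\Xi(y)=y$ and for
$\Xi(y)=\arsinh y$, the function $\psi(y)=y\Xi'(y)$ is strictly increasing. Hence
$$
\frac d{ds}\big\langle\Xi(y_s/\varrho)\big\rangle
=(\log\varrho)'\Big(\psi(s/\varrho)-\big\langle\psi(y_s/\varrho)\big\rangle\Big)<0,\qquad0<s<1 .
$$

Let $0<s\le1$, $W=\varrho/s$ and $\mathcal I=[-\ii W,\ii W]$. The function
$$
\mathcal G(z)=\log2+\frac1\pi\int_{-1}^1\frac{\log|z+\ii t|}{\sqrt{1-t^2}}\,dt
$$
is the Green function of the complement of $[-\ii,\ii]$. It vanishes on this
segment, $\mathcal G(\ii t)=\arcosh|t|$ for $|t|\ge1$, and
$\mathcal G(x)=\arsinh x$ for $x\ge0$. Put
$$
\Lambda(z)=\big\langle\mathcal G(zy_s/\varrho)\big\rangle .
$$
By the definition of $\varrho$, we have $\Lambda(z)=\int\log|z+\zeta|\,d\mu(\zeta)$
for a probability measure $\mu$ on $\mathcal I$. Also $\Lambda(1)=\log\lambda$, and
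$\Lambda(x)\sim vx$ as $x\downarrow0$. Finally,
\begin{equation}\label{Lam}
\Lambda(\ii w)=\log\max(1,|w|/\varrho),\qquad|w|\le W .
\end{equation}
Indeed, put $t=|w|/\varrho\le1/s$. Only the angles with $t\sin\theta>1$
contribute. So $\Lambda(\ii w)=0$ for $t\le1$, while for $t>1$ its derivative in
$t$ is
$$
\frac2\pi\int_{\arcsin(1/t)}^{\pi/2}\frac{\sin\theta\,d\theta}{\sqrt{t^2\sin^2\theta-1}}=\frac1t .
$$

\begin{lemma}\label{Lcomp}
For $0\le s\le1$ the gain $\q^s$ satisfies
$$
1\le q_k\le\sqrt2,\qquad\lambda^m\le r(1)\le2\lambda^m,\qquad
0\le\sum\kappa_l-mv\le1 .
$$
\end{lemma}

\begin{proof}
By continuity we may assume $s>0$. Here $\gamma=\varrho^{-m}$ and $\delta=1/W$.
For $z\notin\mathcal I$, the root $\sqrt{\delta^2+z^{-2}}$ has an analytic branch
with positive real part. Hence
$$
F(z)=z^m\prod_l\big(\kappa_l+\sqrt{\delta^2+z^{-2}}\big)
$$
is a branch of \eqref{F} without zeros outside $\mathcal I$. The function
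$H=\log|F|-m\Lambda$ is harmonic there, including at infinity, where it equals
$\log q_k$.

On either side of $\mathcal I$ the value of $S$ is real. One of $F_0,F_1$ is real
there and the other is imaginary, so $|F|^2=\Phi$ by \eqref{pell0}. By
\eqref{Lam}, the boundary values of $H$ are
$$
H(\ii w)=\tfrac12\log\big(1+\min(|w|/\varrho,\varrho/|w|)^{2m}\big).
$$
The maximum principle gives $0\le H\le\frac12\log2$ everywhere. At infinity this
is the first assertion. At $z=1$ it gives the second, because
$F(1)\le r(1)\le\sqrt2F(1)$ by \eqref{F} and \eqref{gain}. The third follows from
\eqref{poi}, since $\log F(x)\sim x\sum\kappa_l$ and
$0\le H(\ii w)\le\frac12\min(w^2,1)$.
\end{proof}

\subsection{An inequality for stable polynomials}

The next lemma uses the equilibrium measure method of weighted polynomial
approximation, see \cite{ST}. Put
$$
c=\frac1{\sqrt{1+W^2}},\qquad
d\nu(w)=\frac c\pi\,\frac{\sqrt{W^2-w^2}}{1+w^2}\,dw,\quad|w|\le W .
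$$
We use the elementary integral
\begin{equation}\label{semi}
\frac1\pi\int_{-W}^W\frac{\sqrt{W^2-w^2}}{\zeta^2+w^2}\,dw
=\frac{\sqrt{\zeta^2+W^2}}\zeta-1,\qquad\re\zeta>0 .
\end{equation}
It shows that $\nu$ has mass $1-c$.

\begin{lemma}\label{Lkey}
For $0<s\le1$ and every stable gain,
$$
\frac{\lambda^{2m}}{r(1)^2}\le
\int\frac{\max(1,|w|/\varrho)^{2m}}{|r(\ii w)|^2}\,d\nu(w)+\frac c{q_k^2}.
$$
\end{lemma}

\begin{proof}
For $\re\zeta\ge0$ put
$$
\Psi(\zeta)=\log|1+\zeta|-\int\log|\ii w+\zeta|\,d\nu(w).
$$
This function is continuous. In the open half-plane it is the real part of an
analytic function whose derivative, by \eqref{semi} and partial fractions, is
$$
\frac1{1+\zeta}-\frac{\zeta-c\sqrt{\zeta^2+W^2}}{\zeta^2-1}
=\frac{c^2}{1+c\sqrt{\zeta^2+W^2}} .
$$
The derivative has positive real part, so $\Psi$ increases with $\re\zeta$. It
is real on $\mathcal I$, so $\Psi$ is constant on $\mathcal I$. At $\zeta=\ii y$,
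$y>W$, its imaginary part is negative, so $\Psi(\ii y)=\Psi(-\ii y)$ increases
with $y$. Thus $\Psi\ge\Psi(0)$, with equality on $\mathcal I$.

Write $r(z)=q_k\prod(z+\zeta_l)$, $\re\zeta_l>0$. Then
\begin{align*}
\log r(1)-\int\log|r(\ii w)|\,d\nu-c\log q_k&=\sum_l\Psi(\zeta_l)\ge m\int\Psi\,d\mu\\
&=m\Lambda(1)-m\int\Lambda(\ii w)\,d\nu .
\end{align*}
In other words,
$$
\log\frac{\lambda^{2m}}{r(1)^2}\le
\int\log\frac{e^{2m\Lambda(\ii w)}}{|r(\ii w)|^2}\,d\nu+c\log\frac1{q_k^2}.
$$
It remains to apply Jensen's inequality and \eqref{Lam}.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

(a) The constants below do not depend on $s$, so we may assume $s>0$. Put
$N=r(1)$.

Suppose first that $N\ge2\max(1,q_k)$. The entries of $\q$ sum to $N-1$, and
those of $\q'$ sum to $N-q_k$. Hence $|\q|^2$ and $|\q'|^2$ are at least
$N^2/(4m)$. The density of $\nu$ is at most $1/(\pi(1+w^2))$, and $\varrho\ge1$.
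Split the integral in Lemma \ref{Lkey} at $|w|=\varrho$ and use \eqref{low}. This
gives
$$
\lambda^{2m}\le16mC+\frac{32m}{L^2}\varrho^{-2m}R+\frac{4m}{L^2}C,
$$
as required.

Now suppose that $N<2\max(1,q_k)$. By H\"older's inequality,
$$
N^2=\prod|1+\zeta_l^{-1}|^2\ge\prod(1+|\zeta_l|^{-2})\ge(1+q_k^{2/m})^m .
$$
With $t=\min(q_k,1/q_k)^{2/m}$ we get $(1+t)^m<4$, so $t<3/m$. By Lemma
\ref{Lpos}, $V_{00}\ge\alpha_m/2$ and $V_{kk}=q_k^2/(2\alpha_m)$, whence
$C\ge q_k/2$. Also $C\ge L^2/q_k^2$. Therefore
$KC\ge\max(q_k,1/q_k)>(m/3)^{m/2}$. This is more than enough, since $\lambda<2$.

For $C_0$ we apply \eqref{sum} with $\gamma=\varrho^{-m}$ and
$\delta=s/\varrho\le1$. By Lemma \ref{Lcomp},
$$
C_0+\varrho^{-2m}\int_0^\infty g_0^2dt\ge
mv+\delta\log\frac{q_k}{\sqrt2}+\frac{L^2}{q_k^2}\ge mv-K .
$$
Now use the first bound in \eqref{up}.

(b) By \eqref{rlow}, on the imaginary axis
$$
1/|r|\le\sqrt2,\qquad|\widehat g_0|=|w|^m/|r|\le\sqrt2\varrho^m .
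$$
The coefficients of $r$ are positive and sum to $N\le2\lambda^m$. Considering
$|w|\le1$ and $|w|\ge1$ separately in \eqref{tf}, we find
$$
|h_j|\le3N\min(|w|,1),\qquad|\widehat g_j|\le\sqrt2N\varrho^m .
$$
So \eqref{pl} and \eqref{up} give
$$
V_{jj}\le KN^2,\qquad\int_0^\infty|g_j|dt\le3mN\varrho^m,\qquad
\int_0^\infty|g_0|dt\le3m\varrho^m .
$$
By Lemma \ref{Lcomp}, $1\le q_k\le\sqrt2$. Since $N-q_k\ge1$, it follows that
$N/(K\sqrt m)\le|\q'|/q_k\le N$. Finally, $N\ge\lambda^m$ and
$V_{00}\le Q_\gamma=\sum\kappa_l\le mv+1$. These bounds imply all the assertions.

(c) Let $s'<s$. By (b) and the bound $C_0\ge L^2/2$, both ratios $R/C$ and
$R_0/C_0$ at $\q^{s'}$ are at most $Km^4\varrho(s')^{2m}$. So this gain is
admissible for large $m$. Letting $s'\uparrow s$, we obtain both upper bounds.

The lower bound for $C$ is immediate from (a). For $C_0$ and $s<1$, apply (a) at
$s'>s$. Every admissible gain satisfies
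$$
\big(1+K(\varrho(s)/\varrho(s'))^{2m}\big)C_0\ge mv(s')-K,
$$
and we let $m\to\infty$ and then $s'\downarrow s$. For $s=1$, Theorem \ref{T1}
with $\gamma=0$ gives $C_0\ge\frac m2(2L)^{2/(2m+1)}\sim m/2$ for every stable
gain. \qed

\section{Exact asymptotics of the cost function}

\subsection{Direct minimization}

Here we prove Theorem \ref{T3}(b). Write $r_i=r_i^++r_i^-$, where $r_i^+$ has the
parity of $i$ and $r_i^-$ has the opposite parity. Both parts satisfy the
recursion \eqref{routh}, with $(r^+_{-1},r^+_0)=(0,1)$ and
$(r^-_{-1},r^-_0)=(1,0)$. Put
$$
M_i=r_i^+(1)^2+r_i^-(1)^2,\qquad
\widetilde C=\frac12\sum_{i=1}^m\alpha_iM_{i-1}+\frac{L^2M_m}{q_k^2}.
$$
By \eqref{Cpos}, $C+L^2$ is the same expression with $\|r_i\|^2$ in place of
$M_i$. Hence
\begin{equation}\label{crude}
\widetilde C/(m+1)\le C+L^2\le\widetilde C .
\end{equation}

{\it Step 1: a lower bound for $\widetilde C$.} Let $p=1/\sqrt5$ and
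$d=(1-p)/2$, so that $d=p/\varphi$ and $1-d=p\varphi$. Put
$$
Z_i=\sqrt{1-d}\;r_i^+(1)+\sqrt d\;r_i^-(1),\qquad x_i=\alpha_iZ_{i-1}/Z_i .
$$
Then $0<Z_i^2\le M_i$ and $1-x_i=Z_{i-2}/Z_i$. Consequently
$$
\log\frac{Z_i^{1-d}Z_{i-1}^d}{\alpha_i^pZ_{i-1}^{1-d}Z_{i-2}^d}
=-p\log x_i-d\log(1-x_i)\ge\log\varphi+\frac13\Big(x_i-\frac1\varphi\Big)^2 .
$$
The inequality holds because the middle expression has its minimum $\log\varphi$
at $x_i=1/\varphi$, and its second derivative exceeds $p+d>2/3$. Put
$\Theta=\sum(x_i-1/\varphi)^2$. Summation over $i$ gives
$$
\big(Z_m^{1-d}Z_{m-1}^dq_k^{-p}\big)^2\ge(1-d)^{1-d}d^d\varphi^{2m}e^{2\Theta/3}.
$$
The sum $\sum\alpha_iZ_{i-1}^2$ telescopes to $Z_mZ_{m-1}-Z_0Z_{-1}$, and
$Z_0Z_{-1}\le\frac12$. By the arithmetic-geometric mean inequality with weights
$2d$ and $p$,
\begin{align}
\widetilde C+\frac14&\ge\frac12Z_mZ_{m-1}+\frac{L^2Z_m^2}{q_k^2}
\ge(4d)^{-2d}\Big(\frac{L^2}p\Big)^p\big(Z_m^{1-d}Z_{m-1}^dq_k^{-p}\big)^2\notag\\
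&\ge\frac14(2L)^{2p}\varphi^{2m+1}e^{2\Theta/3}.\label{proxy}
\end{align}

{\it Step 2: the gain $\q^F$.} All its Routh parameters equal $\alpha$, and
$L^2/q_k^2=\alpha/4$. Let $\ell=(\alpha+\sqrt{\alpha^2+4})/2$. Solving
\eqref{routh}, we find $M_i=\ell^{2i+1}/(\ell+\ell^{-1})+O(1)$. Since
$\log\ell=\log\varphi+p\log\alpha+O(m^{-2})$,
\begin{equation}\label{fib}
\widetilde C(\q^F)\sim M_m\Big(\frac1{2\ell}+\frac\alpha4\Big)\sim\frac{\ell^{2m+1}}4
\sim\frac14(2L)^{2p}\varphi^{2m+1}.
\end{equation}
By \eqref{crude}, $\widetilde C(\q^\star)\le(m+1)\widetilde C(\q^F)$. So
\eqref{proxy} forces $\Theta=O(\log m)$ for $\q^\star$. Now
$\alpha_i\alpha_{i+1}=x_ix_{i+1}/(1-x_{i+1})$, and this equals $1$ when
$x_i=x_{i+1}=1/\varphi$. Hence, for $\q^\star$ as well as for $\q^F$,
\begin{equation}\label{most}
\alpha_i\alpha_{i+1}=1+O(m^{-1/4})\quad\text{for all but $o(m)$ indices }i .
\end{equation}

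{\it Step 3: from $M_i$ to $\|r_i\|^2$.} The polynomial $r_i^+$ is proportional
to $\det(zI-\ii J)$, where $J$ is the symmetric tridiagonal matrix of order $i$
with zero diagonal and off-diagonal entries $(\alpha_l\alpha_{l+1})^{-1/2}$. Its
spectrum is symmetric. Let $w_l$ be its positive eigenvalues, and put
$$
\chi(w)=\frac{4w^2}{(1+w^2)^2}\in[0,1],\qquad
\Omega=\sum_l\chi(w_l)=\tfrac12\trace\chi(J).
$$
By Parseval's identity,
$$
\frac{\|r_i^+\|^2}{r_i^+(1)^2}=\frac1\pi\int_{-\pi/2}^{\pi/2}\prod_l\big(1-\chi(w_l)\sin^2t\big)dt .
$$
The product lies between $(\cos t)^{2\Omega}$ and $e^{-\Omega\sin^2t}$. The two
resulting bounds decrease in $\Omega$, and both are asymptotic to
$(\pi\Omega)^{-1/2}$ as $\Omega\to\infty$.

Let $J_0$ be the matrix of the same form with unit off-diagonal entries. Its
eigenvalues are $2\cos\frac{\pi l}{i+1}$. By \eqref{most}, $J-J_0$ is the sum of a
symmetric matrix of norm $o(1)$ and one of rank $o(m)$. The function $\chi$ is
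Lipschitz and has bounded variation. So Weyl's inequalities give, uniformly in
$i\le m$,
$$
\Omega=\frac i{2\pi}\int_0^\pi\chi(2\cos t)dt+o(m)=\frac{4i}{5^{3/2}}+o(m).
$$
The same holds for $r_i^-$, $i\ge1$, with the first row and column of $J$
removed. Hence, uniformly in $0\le i\le m$,
$$
\|r_i\|^2\ge(1-o(1))\frac{5^{3/4}}{2\sqrt{\pi m}}\,M_i,
$$
with asymptotic equality for $i\ge m-\sqrt m$.

For $\q^\star$, this and \eqref{proxy} give the required lower bound for the
cost. For $\q^F$ the terms with $i<m-\sqrt m$ are negligible, because $M_i$ grows
geometrically. So \eqref{fib} gives the matching upper bound.

Finally, let $s<1$. Since $\lambda(s)>\varphi$, Theorem \ref{T2}(a) yields
$R(\q^\star)\ge(\varrho(s)\lambda(s))^{2m}/(2Km)$ for large $m$. It remains to
let $s\uparrow1$. \qed

\subsection{Kalman gains}\label{sec-kal}

Here we prove Theorem \ref{T3}(c). Put $\eta=\pi/(2m)$ and $\omega=\gamma^{1/m}$.
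The classical formula for the Butterworth coefficients reads
$$
\prod_l(1+\mu_lz)=\sum_{j=0}^mb_j(\omega z)^j,\qquad
b_0=b_m=1,\quad\frac{b_{j+1}}{b_j}=\frac{\cos j\eta}{\sin(j+1)\eta}.
$$
Define
$$
U_{ij}=\frac{b_ib_j\cos i\eta\,\cos j\eta}{\sin(i+j+1)\eta},\qquad0\le i,j\le k,
$$
and let the entries with an index $m$ be zero. The diagonal entries are the
squares of Kalyabin's constants \cite{Kal}. We have $U_{0j}=b_{j+1}$. The
addition formula for the sine gives $U_{i+1,j}+U_{i,j+1}=b_{i+1}b_{j+1}$ unless
$i=j=k$. So $U$ is the stabilizing solution of the Riccati equation
$aU+Ua^*+\mathfrak b\mathfrak b^*-UA^*AU=0$ of \cite{GL}. The same relations
show that
$$
V_{ij}=\Big(1-\frac{i+j+1}{2m}\Big)U_{ij}\,\omega^{i+j+1}
$$
solves $DV+VD^*+\q\q^*=0$ for $\q=\q(\gamma)$. Therefore
$$
C\big(\q(\gamma)\big)=\sum_{j=0}^kb_j^2\omega^{2j}\Big(\omega\tau_j+\frac{L^2}{\gamma^2}\Big),
\qquad\tau_j=\Big(1-\frac{2j+1}{2m}\Big)\frac{\cos^2j\eta}{\sin(2j+1)\eta}.
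$$
Here $0<\tau_j\le m$, and $\tau_j\to1/4$ when $j/m\to1/2$.

The sequence $\log(b_{j+1}/b_j)$ decreases. For $j/m\to1/2$ it equals
$-\frac\pi m\big(j+\frac12-\frac m2\big)(1+o(1))$. By Laplace's method,
$\sum b_j^2\sim(\sum b_j)^2/(2\sqrt m)$. Moreover, the share of the indices with
$|j-m/2|>m^{2/3}$ in $\sum b_j^2$ tends to zero faster than any power of $m$.

Next, $\log\sum b_j=\sum_l\log|1+\mu_l/\omega|$ is a midpoint Riemann sum of a
smooth function. It therefore equals a constant times $m$, plus $O(1/m)$. By
Lemma \ref{Lcomp}, the constant is $\log\lambda(0)=2G/\pi$. Thus, for fixed
$\gamma$,
$$
2\sqrt m\,e^{-4Gm/\pi}C\big(\q(\gamma)\big)\to\frac\gamma4+\frac{L^2}\gamma .
$$
The functions on the left are convex in $\log\gamma$, and the limit has its
unique minimum $L$ at $\gamma=2L$. So the minima and the minimizers converge.
\qed

\section{Conclusion remark}

Neither stability nor local minima obstruct the direct minimization of the cost.
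The reason to prefer the Kalman gains is that, for large $k$, they give the best
exponent of the cost among gains whose maximal risk exceeds the cost by a
subexponential factor. If a larger ratio is acceptable, the gains
$\q(\gamma,\delta)$ give the best exponent for that ratio.

Our results concern constant gains, and the limit in $n$ is taken before the limit
in $k$. We have not determined the exact powers of $m$ in Theorem \ref{T2}.

\end{document}
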